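# UNDECIDABILITY OF ROUNDING IN CONCAVE ALLOCATION PROBLEMS WITH POWER-SUM RETURNS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The question treated here was raised by J. T. McGill,¹ who generalized a rounding procedure of C. L. Dym and R. E. Schwartz² and asked when rounding can be guaranteed to give an optimal allocation.

---

1. J. T. McGill, *Solution of Singly-Constrained Concave Allocation Problems*, IDA Research Paper P-619 (1970), Section IV.
2. C. L. Dym and R. E. Schwartz, *Optimum Pre-Attack Targeting*, IDA Research Paper P-546 (1969).

## ABSTRACT

An integer budget is to be divided among $n$ alternatives so as to maximize $\sum_i f_i(x_i)$. Each return $f_i$ is increasing, strictly concave, and given explicitly as a finite sum $\sum_k c_k(x+a)^{q_k}$ with rational data and $q_k<1$. Let $D$ be the supremum, over all budgets, of the maximum-norm distance between the continuous and integer solutions.

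For every sufficiently large fixed $n\equiv1 \pmod 6$, no algorithm can distinguish $D\le 1-1/n$ from $D\ge 2-6/n$. Hence it is undecidable whether rounding is optimal for every budget. The limiting gap of one unit is best possible: an algorithm is given which computes a number $B$ with $D\le B<D+1$. For the targeting returns $v_i(1-p_i^{x})$, with rational data and variable $n$, deciding whether rounding is optimal for every budget is shown to be coNP-hard.

## I. INTRODUCTION

A continuous optimization problem is often solved in place of an integer one, and its solution is then rounded. Two kinds of theorem support this practice. The first bounds the distance between the two solutions for a broad class of problems. The second identifies a special structure under which rounding is exact. One might hope to enlarge the list of such structures until it accounts for every case in which rounding works. This paper shows that this is impossible, even with one linear constraint whose coefficients all equal one.

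For a nonnegative integer budget $m$, the problem is to

$$\text{maximize }\sum_i f_i(x_i)\quad\text{subject to}\quad \sum_i x_i\le m,\qquad x_i\ge0. \tag{1}$$

An *instance* is a list of $n$ return functions. Assumption A1 below is made throughout, and A2 is made in Sections III and IV.

**A1:** $f_i\ge0$, $f_i'>0$ and $f_i''<0$ on $[0,\infty)$.

**A2:** Each $f_i$ is given as a *power sum*, that is, a finite sum $\sum_k c_k(x+a)^{q_k}$ with rational $c_k$, $a>0$ and $q_k<1$.

Let $\bar x(m)$ be the continuous solution of Eq. 1. Let $d(m)$ be the largest value of $|x_i^*-\bar x_i(m)|$ over all $i$ and all optimal integer allocations $x^*$, and put $D=\sup_m d(m)$. Writing $[x]$ for the integer part, say that an instance has the *rounding property* if

$$x_i^*=[\bar x_i(m)]\quad\text{or}\quad[\bar x_i(m)]+1 \tag{2}$$

for every $m$, every optimal $x^*$ and every $i$. The property holds if $D<1$ and fails if $D>1$. All failures used below occur at budgets with a unique integer optimum, so the treatment of ties is immaterial.

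McGill's Theorem 10 finds the integer optimum from $\bar x(m)$ once Eq. 2 is known. His Theorems 11 and 12 establish Eq. 2 when the returns are translates of one another. Later work includes general proximity theorems, which give distance at most $n$ for Eq. 1,³ and reductions for objectives of a common form under submodular constraints.⁴ In apportionment, the analog of Eq. 2 is the quota condition, which divisor methods can violate.⁵ These results give sufficient conditions, worst-case bounds or counterexamples. I know of no earlier lower bound for recognizing the instances in which rounding always works.

The closest undecidability results come from logic. Richardson reduced Diophantine problems to questions about an elementary function of one real variable.⁶ Adamczewski and Konieczny proved that equality of finitely valued generalized polynomial sequences is undecidable.⁷ Brown and Konieczny proved undecidability of first-order theories containing a rounded power-like function.⁸ Those settings allow nested sines, nested or multiplied integer parts, or several quantified variables. An allocation problem offers only one Lagrange multiplier, with one rounding of each of $n$ smooth functions of it. The main task is to encode multiplication with so little.

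Section II does this by showing that the existence of lattice points very near a curve is undecidable. Section III turns the curve into an allocation problem and proves the main result, Theorem 6: under A1 and A2, for each large fixed $n\equiv1\pmod 6$, the cases $D\le1-1/n$ and $D\ge2-6/n$ cannot be told apart. Section IV proves, under the same assumptions, that $D$ can be computed to within one unit. Section V treats McGill's targeting example.

---

3. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *J. ACM*, 37 (1990). See also D. S. Hochbaum, *Math. Oper. Res.*, 19 (1994), pp. 390–409.
4. M. H. H. Schoot Uiterkamp, M. E. T. Gerards and J. L. Hurink, "On a Reduction for a Class of Resource Allocation Problems," arXiv:2008.11829.
5. M. L. Balinski and H. P. Young, *Fair Representation* (1982).
6. D. Richardson, "Some Undecidable Problems Involving Elementary Functions of a Real Variable," *J. Symbolic Logic*, 33 (1968).
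7. B. Adamczewski and J. Konieczny, "Bracket Words," arXiv:2203.10814, Theorem B.
8. H. Brown and J. Konieczny, "Decidability of Extensions of Presburger Arithmetic by Hardy Field Functions," arXiv:2508.19206.

## II. DIOPHANTINE PROBLEM

The starting point is the theorem of Davis, Putnam, Robinson and Matiyasevich.¹ It provides an integer polynomial $\Phi(u,z)$ for which the recursively enumerable set

$$\mathcal U=\{u\in\mathbb N:\ \Phi(u,z)=0\text{ for some integer vector }z\}$$

is undecidable.

A *system* in unknowns $r_0,\dots,r_b$ will consist of linear equations $\sum_l\alpha_lr_l=\beta$ with integer coefficients, together with the equations

$$Q_c(r):=\sum_{l+l'=c}r_lr_{l'}=0,\qquad c\in\mathcal C, \tag{3}$$

where $\mathcal C\subseteq\{0,\dots,b\}$. Its *shape* consists of $b$, $\mathcal C$ and the number of linear equations.

**Lemma 1:** There is a fixed shape with the following property. From $u$ and an integer $M\ge1$ one can compute a finite list of systems of that shape such that:

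(i) if $u\in\mathcal U$, some system on the list has an integer solution;

(ii) if $u\notin\mathcal U$, none has a solution with entries in $M^{-1}\mathbb Z$.

*Proof:*

Following Skolem, introduce an unknown for each intermediate result in the evaluation of $\Phi$, and eliminate products by $2xy=(x+y)^2-x^2-y^2$. This gives a fixed number of equations, linear in $z_1,z_1^2,\dots,z_k,z_k^2$ with $k$ fixed, which are solvable in integers exactly when $u\in\mathcal U$.

For each $\zeta\in\{0,\dots,2M-1\}^k$ substitute $z=\zeta+2Mw$. The new equations are linear in the $w_i$ and $w_i^2$. If $u\in\mathcal U$, they have an integer solution for some $\zeta$. Otherwise they have no solution in $(2M)^{-1}\mathbb Z^k$ for any $\zeta$.

Take $b=2\cdot4^k$ and $\mathcal C=\{2\cdot4^i:1\le i\le k\}$. Replace $w_i$ by $r_{4^i}/2$ and $w_i^2$ by $r_{4^i+1}$, and clear denominators. Add the equations $r_{4^i-1}=-2$, and set all remaining $r_l$ equal to zero.

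If $4^j+4^{j'}$ is within 2 of $2\cdot4^i$, with $i,j,j'\ge1$, then $j=j'=i$. So Eq. 3 reads $r_{4^i}^2-4r_{4^i+1}=0$, which is the required relation between $w_i$ and $w_i^2$. Q.E.D.

The next lemma stores all the unknowns as digits of one real number $\tau$. The base is the integer nearest to $\tau$. Powers of $\tau$ read these digits, and comparing two consecutive powers reads their products. Let $\|x\|$ denote the distance from $x$ to the nearest integer.

**Lemma 2:** There are positive integers $K$ and $J$, depending only on the shape, with the following property. From a system and an integer $M\ge1$ one can compute rational linear combinations $P_1,\dots,P_K$ of $\tau^{-1},\tau,\tau^2,\dots,\tau^J$ such that:

(i) if the system has an integer solution, then $\max_\kappa\|P_\kappa(\tau)\|=O(\tau^{-3})$ along some sequence $\tau\to\infty$;

(ii) for every positive integer $\Gamma$ one can compute $\tau_0$ such that, if

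$$\max_\kappa\|MP_\kappa(\tau)\|\le\Gamma\tau^{-11/4} \tag{4}$$

for some real $\tau\ge\tau_0$, then the system has a solution with entries in $M^{-1}\mathbb Z$.

*Proof:*

Put $A=3b+4$, $J=2A+3b$ and $E_j(\tau)=\tau^j/j$. The functions $P_\kappa$ are:

- T1: $\tau/(M\cdot J!)$;
- T2: $E_j$ for $2\le j\le A-3$;
- T3: $E_{A+3l}$ for $0\le l\le b$;
- T4: $\sum_l\alpha_lE_{A+3l-1}(\tau)-\beta/\tau$ for each linear equation;
- T5: $E_{2A+3c-2}$ and $E_{2A+3c-1}$ for each $c\in\mathcal C$.

Their number $K$ does not depend on $M$. If $s$ is a multiple of $J!$ and $\tau=s(1+\eta)$ with $|\eta|\le1$, then for $1\le j\le J$,

$$E_j(\tau)=E_j(s)+s^j\Big(\eta+\frac{j-1}{2}\eta^2+O(|\eta|^3)\Big),\qquad E_j(s)\in\mathbb Z. \tag{5}$$

*Part (i).* Let $r$ be an integer solution. Let $s\to\infty$ through multiples of $M\cdot J!$, and take

$$\eta=\sum_{l=0}^b r_ls^{-A-3l}.$$

Then T1 is an integer plus $O(s^{1-A})$. For $j\le A+3b$ the terms of Eq. 5 that are nonlinear in $\eta$ are $O(s^{-4})$. For the indices in T2 and T3, $s^j\eta$ is an integer plus $O(s^{-3})$. Also $s^{A+3l-1}\eta$ is an integer plus $r_l/s+O(s^{-4})$, so the terms of order $1/s$ cancel in T4.

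For the indices in T5, $s^j\eta$ is an integer and $s^j\eta^3=O(s^{-5})$. The quadratic term is

$$\frac{j-1}{2}\sum_e Q_e(r)\,s^{\,j-2A-3e}.$$

Terms with $e<c$ contribute integers, since they contain a positive power of the even number $s$. The term with $e=c$ is zero. The others are $O(s^{-4})$. This proves (i).

*Part (ii).* Suppose Eq. 4 holds with $\tau$ large. All implied constants and thresholds below are computable from the system, $M$ and $\Gamma$.

By T1 there is a multiple $s$ of $J!$ with $\tau=s+O(\theta)$, where $\theta=s^{-11/4}$. Write $\tau=s(1+\eta)$, so that $s\eta=O(\theta)$. Every $P_\kappa(\tau)$ is within $O(\theta)$ of $M^{-1}\mathbb Z$.

Suppose $s^{j-1}\eta=O(\theta)$ with $2\le j\le A-3$. Then

$$E_j(\tau)-E_j(s)=s^j\eta\,(1+O(|\eta|))=O(s\theta).$$

The point of $M^{-1}\mathbb Z$ nearest to this number is zero, so T2 gives $s^j\eta=O(\theta)$. By induction,

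$$s^{A-3}\eta=O(\theta),\qquad \eta=O(s^{-A+1/4}).$$

For $j\le A+3b$ the nonlinear terms in Eq. 5 are therefore $O(s^{-7/2})$. By T3 there are $z_l\in M^{-1}\mathbb Z$, with $z_{-1}=0$, such that

$$s^{A+3l}\eta=z_l+O(\theta),\qquad -1\le l\le b. \tag{6}$$

Define $r_l=z_l-s^3z_{l-1}\in M^{-1}\mathbb Z$. By Eq. 6, $r_l=O(s^{1/4})$. It remains to show that $r$ solves the system.

For a linear equation, Eq. 6 gives $s^{A+3l-1}\eta=s^2z_{l-1}+r_l/s+O(\theta)$. So by T4 the number $(\sum_l\alpha_lr_l-\beta)/s$ is within $O(\theta)$ of $M^{-1}\mathbb Z$. It is $O(s^{-3/4})$, and hence it is $O(\theta)$. Thus $\sum_l\alpha_lr_l-\beta$ is an element of $M^{-1}\mathbb Z$ of size $O(s^{-7/4})$, and must be zero.

For $c\in\mathcal C$ put $j=2A+3c-2$. By T5, $E_{j+1}(\tau)-sE_j(\tau)$ is within $O(s\theta)$ of $M^{-1}\mathbb Z$. The terms linear in $\eta$ cancel in this difference, leaving

$$E_{j+1}(\tau)-sE_j(\tau)=\text{integer}+\tfrac12s^{j+1}\eta^2+O(s^{-4}).$$

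By Eq. 6, $s^A\eta=\sum_{l\le c}r_ls^{-3l}+O(s^{-3c}\theta)$. Squaring gives

$$s^{j+1}\eta^2=\sum_{e<c}Q_e(r)s^{3(c-e)-1}+\frac{Q_c(r)}{s}+O(s^{-7/2}).$$

Hence $Q_c(r)/(2s)$ is within $O(s\theta)$ of $(2M^2)^{-1}\mathbb Z$. It is $O(s^{-1/2})$, and hence it is $O(s\theta)$. Thus $Q_c(r)$ is an element of $M^{-2}\mathbb Z$ of size $O(s^{-3/4})$, and must be zero. Q.E.D.

---

1. M. Davis, "Hilbert's Tenth Problem Is Unsolvable," *Amer. Math. Monthly*, 80 (1973), pp. 233–269.

## III. ALLOCATION PROBLEM

Write $\Delta f(x)=f(x+1)-f(x)$. The standard optimality conditions will be used.¹ An optimal integer allocation spends the whole budget and cannot be improved by moving one unit. It therefore has a multiplier $\lambda>0$ with

$$\Delta f_i(x_i)\le\lambda\ \text{ for all }i,\qquad \lambda\le\Delta f_i(x_i-1)\ \text{ whenever }x_i\ge1. \tag{7}$$

Conversely, if these inequalities are strict, each $x_i$ is the unique nonnegative integer maximizer of $f_i(x)-\lambda x$. Then $x$ is the unique integer optimum for the budget $\sum_i x_i$.

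Tarski's theorem is also needed: the truth of a first-order statement about real numbers, built from polynomial inequalities with rational coefficients, is decidable.² Power sums, their derivatives and their inverses can all be described by such statements.

The first step is to realize a prescribed curve by a return function. The multiplier is written as $\lambda=t^{-2}$.

**Lemma 3:** Let $u(t)$ be either $3t$, or $t$ plus a finite sum of terms $ct^q$ with rational $c$ and $q<1$. One can compute a finite sum $F(y)=\sum_k c_ky^{q_k}$, with rational $c_k$ and $q_k\le0$, such that $F>0$, $F'>0$ and $F''<0$ for large $y$, and such that the increasing functions $V$ and $U$ defined for large $t$ by

$$F'(V(t))=t^{-2},\qquad F(U(t)+\tfrac12)-F(U(t)-\tfrac12)=t^{-2}$$

both equal $u(t)+O(1/t)$.

*Proof:*

For $u=3t$ take $F=1-9/y$. Otherwise let $\nu$ be a common denominator of the exponents, and put $y=u(t)$. Then $y^{-1/\nu}$ is a convergent power series in $t^{-1/\nu}$, with rational coefficients and leading term $t^{-1/\nu}$. Inverting it expresses $t^{-2}$ as a convergent series in $y^{-1/\nu}$, with rational coefficients and leading term $y^{-2}$. Let $F'$ consist of the terms with exponent greater than $-4$, and let $F(\infty)=1$.

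In both cases $F'(u(t))=t^{-2}+O(t^{-4})$. By Taylor's theorem, the central difference of $F$ equals $F'(y)+O(y^{-4})$. Both $F'$ and the central difference have derivatives asymptotic to a negative multiple of $y^{-3}$. The mean value theorem now gives the estimates. Q.E.D.

The instance can now be constructed. Let $K$ and $J$ belong to the shape in Lemma 1. Fix $N\ge3K$ and put

$$n=6N+1,\qquad L=J+3,\qquad M=6\prod_{1\le h<h'\le N}(h'-h).$$

Given a system, form the functions $P_\kappa$ for this $M$, and define

$$\psi_h(t)=\sum_{\kappa=1}^Kh^{\kappa-1}P_\kappa(t^{1/L})\quad(1\le h\le N),\qquad \omega(t)=t^{-11/(4L)}.$$

Note that $1/t=o(\omega(t))$. There is one alternative labeled 0, and one for each triple $i=(h,l,\sigma)$ with $1\le h\le N$, $l\in\{1,2,3\}$ and $\sigma=\pm1$. Their curves are

$$u_0(t)=3t,\qquad u_i(t)=t+\sigma l\psi_h(t)-\omega(t). \tag{8}$$

Thus $u_i'(t)\to1$ for $i\ne0$, and

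$$\sum_iu_i(t)=(n+2)t-(n-1)\omega(t). \tag{9}$$

Let $F_i$, $U_i$ and $V_i$ be given by Lemma 3.

Choose a large multiple $s_0$ of all denominators of coefficients of the $P_\kappa$, and let $t_0=s_0^L+\frac12$. Since $t_0^{1/L}=s_0+O(s_0^{1-L})$, each $P_\kappa(t_0^{1/L})$ is an integer plus $O(1/s_0)$. Hence $u_i(t_0)=T_i+o(1)$ with $T_i\in\mathbb Z+\frac12$. The returns are

$$f_i(x)=F_i(x+T_i). \tag{10}$$

They satisfy A1 and A2 when $s_0$ is large. Unless otherwise stated, $o(1)$ in this section tends to zero as $s_0\to\infty$, uniformly in $m$ and in $t\ge t_0-1$. The constants and thresholds in the estimates for $F_i$, $u_i$, $U_i$ and $V_i$ can be computed by Tarski's theorem.

**Lemma 4:** Let $s_0$ be large, let $x^*$ be an integer optimum for a budget $m\ge1$, and put $y_i=x_i^*+T_i$. There is a $t>t_0$ with

$$|y_i-U_i(t)|\le\tfrac12\quad\text{for all }i. \tag{11}$$

Define $a\in\frac13\mathbb Z$ by $y_0=3a+\frac12$, and put $S=\sum_{i\ne0}y_i-6Na$. Then

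$$|x_i^*-\bar x_i|\le1-\frac2{n+2}+o(1)\quad(i\ne0),\qquad x_0^*-\bar x_0=\frac{N-S}{2N+1}+o(1). \tag{12}$$

*Proof:*

Take $\lambda=t^{-2}$ in Eq. 7. Since $U_i(t_0)=T_i+o(1)<T_i+\frac12$, every $\Delta f_i(0)$ is less than $t_0^{-2}$. Some $x_i^*$ is positive, so $t>t_0$. Eq. 7 now gives Eq. 11, except for the bound $y_i-\frac12\le U_i(t)$ when $x_i^*=0$. That bound follows from $U_i(t)\ge U_i(t_0)$.

At $t_1=t_0+1/(2n+4)$ all the numbers $V_i(t_1)-T_i$ are positive, and their sum is $\frac12+o(1)$. So there is a $\bar t>t_1$ at which their sum is $m$. The marginal returns there are equal, and hence $\bar x_i=V_i(\bar t)-T_i$.

Put $e_i=y_i-U_i(t)$. By Eq. 9,

$$\sum_jy_j=(n+2)\bar t+o(1)=(n+2)t+\sum_je_j+o(1).$$

For $i\ne0$ it follows that

$$x_i^*-\bar x_i=e_i+u_i(t)-u_i(\bar t)+o(1)=e_i-\frac1{n+2}\sum_je_j+o(1).$$

As $|e_j|\le\frac12$, this is at most $n/(n+2)+o(1)$ in absolute value. Finally,

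$$x_0^*-\bar x_0=y_0-\frac3{n+2}\sum_jy_j+o(1).$$

Substituting $\sum_jy_j=(n+2)a+\frac12+S$ and $n+2=3(2N+1)$ completes the proof. Q.E.D.

Everything now depends on $S$. The next lemma bounds the contribution of the six alternatives that share an index $h$.

**Lemma 5:** Let $a\in\frac13\mathbb Z$, let $\psi$ be real, and let $0<\gamma<\frac1{12}$. For $l\in\{1,2,3\}$ and $\sigma=\pm1$, suppose $y_{l\sigma}\in\mathbb Z+\frac12$ satisfies

$$y_{l\sigma}\ge a+\sigma l\psi-\tfrac12-\gamma.$$

Put $Y=\sum y_{l\sigma}-6a$. If $a\notin\mathbb Z$, then $Y\ge-1$. If $a\in\mathbb Z$, then $Y\ge-3$, and moreover $Y\ge0$ unless $\|l\psi\|\le\gamma$ for some $l\le3$.

*Proof:*

After an integer shift, $a\in\{0,\frac13,\frac23\}$. Put $w_{l\sigma}=y_{l\sigma}+\frac12$ and $W_l=w_{l+}+w_{l-}$. These are integers, $W_l\ge2a-2\gamma$, and $Y=\sum_lW_l-3-6a$.

If $a=0$, then every $W_l\ge0$. Equality forces $|w_{l+}-l\psi|\le\gamma$. Both claims for this case follow.

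If $a=\frac23$, then every $W_l\ge2$, so $Y\ge-1$.

If $a=\frac13$, then every $W_l\ge1$. By Dirichlet's approximation theorem, $|l\psi-z|\le\frac14$ for some $l\le3$ and some integer $z$. For that $l$, both $w_{l+}>z$ and $w_{l-}>-z$, so $W_l\ge2$. Again $Y\ge-1$. Q.E.D.

**Theorem 6:** For every sufficiently large fixed $n\equiv1\pmod6$, no algorithm, given $n$ returns satisfying A1 and A2, distinguishes between the following cases:

(a) $d(m)\le1-1/n$ for every budget $m$;

(b) for infinitely many $m$, the integer optimum is unique and $d(m)\ge2-6/n$.

*Proof:*

It will be shown that Eq. 10 satisfies (a) if the system has no solution in $M^{-1}\mathbb Z$, and (b) if it has an integer solution. An algorithm distinguishing (a) from (b), applied to the list in Lemma 1, would then decide $\mathcal U$.

*Choice of $s_0$.* Call $h$ *exceptional at* $a$ if $\|l\psi_h(a)\|\le2\omega(a)$ for some $l\le3$. In that event $\|6\psi_h(a)\|\le12\omega(a)$.

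The Vandermonde determinant of any $K$ distinct indices $h$ divides $M/6$. By Cramer's rule, each $MP_\kappa(a^{1/L})$ is an integer combination of the corresponding numbers $6\psi_h(a)$, with coefficients bounded in terms of $N$ and $K$. So $K$ exceptional indices imply Eq. 4 at $\tau=a^{1/L}$, for a computable $\Gamma$.

Take $s_0\ge\tau_0$ for this $\Gamma$. Take it also so large that the errors in Eq. 12 are less than $1/n^2$ in absolute value, that $2\omega(a)<\frac1{12}$ for $a\ge s_0^L$, and that the terms $O(1/a)$ in the bounds on $y_i$ below are at most $\omega(a)$. Such an $s_0$ can be computed without knowing whether the system is solvable.

*No solution in $M^{-1}\mathbb Z$.* By Lemma 2(ii), fewer than $K$ indices are exceptional at any $a\ge s_0^L$.

Clearly $d(0)=0$. For $m\ge1$ use the notation of Lemma 4, and note that $a\ge t_0-\frac16\ge s_0^L$. Put $a'=a+\frac13$. Eq. 11 for alternative 0 gives

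$$a-O(1/a)\le t\le a'+O(1/a).$$

Each $u_i$ is increasing with bounded derivative. Therefore, for $i=(h,l,\sigma)$,

$$y_i\ge u_i(a)-\tfrac12-O(1/a)\ge a+\sigma l\psi_h(a)-\tfrac12-2\omega(a).$$

Apply Lemma 5 for each $h$. If $a\notin\mathbb Z$, then $S\ge-N$. If $a\in\mathbb Z$, only exceptional indices can contribute negatively, so $S\ge-3(K-1)\ge-N$.

In the same way,

$$y_i\le u_i(a')+\tfrac12+O(1/a)\le a'+\sigma l\psi_h(a')+\tfrac12+2\omega(a').$$

Applying Lemma 5 to $-y_i$, $-a'$ and $-\psi_h(a')$ gives $\sum_{i\ne0}y_i\le6Na'+N$, that is, $S\le3N$.

Thus $|N-S|\le2N$. Since $2N/(2N+1)=1-3/(n+2)$, Eq. 12 yields

$$d(m)\le1-\frac2{n+2}+\frac1{n^2}\le1-\frac1n .$$

*An integer solution.* Keep $s_0$ fixed and let $\tau\to\infty$ along the sequence of Lemma 2(i). The symbol $o$ now refers to this limit.

Let $a$ be an integer nearest to $\tau^L$. Then $a^{1/L}=\tau+O(\tau^{1-L})$, so

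$$P_\kappa(a^{1/L})-P_\kappa(\tau)=O(\tau^{J-L})=O(\tau^{-3}).$$

Hence $\psi_h(a)=k_h+o(\omega(a))$ for some integers $k_h$. At $t=a+\omega(a)/2$, Eq. 8 and Lemma 3 give

$$U_0(t)=3a+\big(\tfrac32+o(1)\big)\omega(a),\qquad U_i(t)=a+\sigma lk_h-\big(\tfrac12+o(1)\big)\omega(a).$$

So for large $\tau$, Eq. 11 holds strictly for

$$y_0=3a+\tfrac12,\qquad y_i=a+\sigma lk_h-\tfrac12 .$$

The positive integers $y_i-T_i$ therefore form the unique optimum for their budget $m$, and $m\to\infty$ with $\tau$. Here $S=-3N$, so Eq. 12 gives

$$d(m)\ge\frac{4N}{2N+1}-\frac1{n^2}=2-\frac6{n+2}-\frac1{n^2}\ge2-\frac6n .$$

Q.E.D.

**Corollary 7:** Fix $n$ as in Theorem 6, and consider instances satisfying A1 and A2.

(i) The rounding property is undecidable.

(ii) When the property fails, the least budget at which it fails is not bounded by any computable function of the instance.

(iii) Every recursively enumerable family of instances with $D<2-6/n$ omits an instance with $D\le1-1/n$.

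*Proof:*

Part (i) is immediate. For a single budget there are finitely many integer allocations, so Tarski's theorem decides Eq. 2. A bound as in (ii) would therefore contradict (i).

Suppose a family as in (iii) omitted no such instance. Then $u\notin\mathcal U$ would hold exactly when all of the finitely many instances constructed from $u$ belong to the family. The complement of $\mathcal U$ would be recursively enumerable, and $\mathcal U$ would be decidable. Q.E.D.

Part (iii) limits every possible extension of McGill's Theorem 11. Any effective list of checkable sufficient conditions misses an instance in which rounding always works. This remains true if the conditions are asked to guarantee only $D<2-6/n$.

---

1. See McGill, Lemma 6 and Corollary 9, and H. Everett, "Generalized Lagrange Multiplier Method for Solving Problems of Optimum Allocation of Resources," *Operations Research*, 11 (1963), pp. 399–417.
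2. A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (1951).

## IV. COMPUTABLE BOUNDS ON THE DISTANCE BETWEEN THE SOLUTIONS

This section shows that the gap in Theorem 6 cannot be widened to a full unit. The returns are arbitrary subject to A1 and A2, and so is $n$. The method is to keep only those integrality conditions that concern bounded combinations of the variables.

For small $\lambda>0$ define $V_i$ and $U_i$ by $f_i'(V_i)=\lambda$ and $\Delta f_i(U_i-\frac12)=\lambda$. By A2, $V_i\to\infty$ as $\lambda\to0$. Also $f_i'''(x)/f_i''(x)=O(1/x)$, so Taylor's theorem gives $U_i-V_i\to0$. Each $V_i$ is an algebraic function of $\lambda$ and has a Puiseux expansion. Thus, for a suitable positive integer $\nu$ and $\lambda=z^{-\nu}$,

$$U_i=p_i(z)+o(1),\qquad V_i=p_i(z)+o(1)\qquad(z\to\infty),$$

where each $p_i$ is a nonconstant real polynomial with positive leading coefficient. Define

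$$\Lambda=\{k\in\mathbb Z^n:\ k\cdot p(z)\text{ is constant}\},$$

$$\mathcal E=\{e\in[-\tfrac12,\tfrac12]^n:\ k\cdot(p(0)+e)\in\mathbb Z\text{ for all }k\in\Lambda\}.$$

The set $\mathcal E$ is nonempty and compact. Put

$$\rho_j=\lim_{z\to\infty}\frac{p_j'(z)}{\sum_ip_i'(z)},\qquad \delta_j(e)=e_j-\rho_j\sum_ie_i,\qquad D_\infty=\max_j\max_{e\in\mathcal E}|\delta_j(e)|.$$

Call a real vector $x\ge0$ *balanced* if it satisfies Eq. 7 for some $\lambda>0$. Let $\bar x$ denote the continuous solution for the real budget $\sum_ix_i$.

**Lemma 8:** Let $k^1,\dots,k^r$ be a basis of $\Lambda$, and let $B>D_\infty$. There are integers $m_0$ and $R$ for which the following statement is true:

$(*)$ Every balanced $x$ with $\sum_ix_i>m_0$ has $|k^h\cdot x|\le R$ for all $h$. If, in addition, all the $k^h\cdot x$ are integers, then $\max_j|x_j-\bar x_j|\le B$.

*Proof:*

Consider balanced vectors with $\sum_ix_i\to\infty$. By Eq. 7, $\lambda\to0$, and then every $x_i\to\infty$. So eventually $|x_i-U_i|\le\frac12$, and $e=x-p(z)$ satisfies $|e_i|\le\frac12+o(1)$.

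The continuous solution is $p(\bar z)+o(1)$ with $\bar z\to\infty$. Since it has the same budget,

$$\sum_i\big(p_i(\bar z)-p_i(z)\big)=\sum_ie_i+o(1).$$

Cauchy's mean value theorem gives $p_j(\bar z)-p_j(z)=\rho_j\sum_ie_i+o(1)$. Therefore

$$x_j-\bar x_j=\delta_j(e)+o(1). \tag{13}$$

The numbers $k^h\cdot x=k^h\cdot(p(0)+e)$ are eventually bounded by a constant. If they are integers, every limit point of $e$ lies in $\mathcal E$. Eq. 13 then gives $(*)$. Q.E.D.

In particular, $D$ is finite.

**Lemma 9:** $D_\infty<D+1$.

*Proof:*

Let $j$ and $e$ attain $D_\infty$. Suppose $\delta_j(e)=D_\infty$. The other case is obtained by reversing signs. If $\rho_j=0$, then $D_\infty\le\frac12$, so assume $\rho_j>0$.

Replace each coordinate of $e$ that equals $\frac12$ by $-\frac12$. The result is still in $\mathcal E$. A change in coordinate $i\ne j$ raises $\delta_j$, while a change in coordinate $j$ lowers it by $1-\rho_j<1$. Next add a small positive multiple of $p'(z_1)$, with $z_1$ large. This vector has positive coordinates and is orthogonal to $\Lambda$. The outcome is a point

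$$e^\circ\in\mathcal E\cap(-\tfrac12,\tfrac12)^n\quad\text{with}\quad\delta_j(e^\circ)>D_\infty-1.$$

Modulo $\mathbb Z^n$, the curve $p(z)+e^\circ$ lies in the compact group

$$\{v\in\mathbb R^n/\mathbb Z^n:\ k\cdot v\in\mathbb Z\text{ for all }k\in\Lambda\}.$$

Every nontrivial character of this group is given by an integer vector $k\notin\Lambda$. For such $k$ the polynomial $k\cdot p$ is nonconstant, so the mean of $\exp(2\pi\sqrt{-1}\,k\cdot p(z))$ over $[0,Z]$ tends to zero. By Weyl's criterion, a curve along which every nontrivial character has mean zero is uniformly distributed in the group.¹ In particular, it comes arbitrarily close to zero for arbitrarily large $z$.

There are thus integer vectors $x$ and values $z\to\infty$ with $x-p(z)\to e^\circ$. These vectors eventually satisfy $|x_i-U_i|<\frac12$, so they are optimal for their budgets. By Eq. 13, $D\ge\delta_j(e^\circ)>D_\infty-1$. Q.E.D.

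**Theorem 10:** There is an algorithm which, for every instance satisfying A1 and A2, computes a rational $B$ with $D\le B<D+1$. For no constant $c<1$ is there an algorithm which computes a rational $B$ with $D\le B\le D+c$ for all such instances.

*Proof:*

Enumerate all rationals $B$, nonnegative integers $m_0$ and $R$, and finite lists of integer vectors $k^h$. Stop when $(*)$ holds and

$$B-1<\max_{m\le m_0}d(m)\le B. \tag{14}$$

In $(*)$, integrality of $k^h\cdot x$ is a choice among the finitely many values $-R,\dots,R$. So both conditions are decidable by Tarski's theorem.

Optimal integer allocations are balanced. Hence any accepted $B$ satisfies $D\le B<D+1$.

To see that the search stops, use Lemma 9 to choose a rational $B$ with $\max(D,D_\infty)<B<D+1$. Lemma 8 supplies data for $(*)$. That statement remains true when $m_0$ is increased, and Eq. 14 holds for large $m_0$.

For the second assertion, take $n$ in Theorem 6 with $c<1-5/n$. The value of $B$ would be less than $2-6/n$ in case (a), and at least $2-6/n$ in case (b). Q.E.D.

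Thus, under A1 and A2, whenever rounding always works, a finite computation certifies that $D<2$. By Theorem 6, no constant smaller than 2 can be certified for all such instances.

---

1. L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences* (1974).

## V. THE TARGETING EXAMPLE

McGill's principal example has the returns $v_i(1-p_i^x)$. Dym and Schwartz proved that rounding is optimal when the survival probabilities $p_i$ are equal. These returns are not power sums, and Theorem 6 does not apply to them. However, a weaker obstruction can be proved when the $p_i$ differ. The encoding of truth values by residues is due to Stockmeyer and Meyer,¹ and related hardness results are known for periodic scheduling.²

**Theorem 11:** For returns $v_i(1-p_i^x)$ with rational $v_i>0$ and $0<p_i<1$, and with $n$ part of the input, deciding the rounding property is coNP-hard.

*Proof:*

Take a 3-SAT formula with $C\ge3$ clauses, each on three distinct variables. Assign to the variables distinct primes in $[P,1.2P]$, where $P\ge100C$ is an integer. By the prime number theorem, $P$ can be taken polynomial in the size of the formula. Put $G=P^3$.

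For clause $c$, let $g_c$ be the product of its three primes. For integer $t$, let $\chi_c(t)=1$ if the residues of $t$ modulo these primes all lie in $\{0,1\}$ and satisfy the clause. Otherwise let $\chi_c(t)=0$. Then $\chi_c$ has period $g_c$ and mean $\mu_c=7/g_c$, and $\chi_c(-1)=0$. Add $C-3$ further indices $c$ with $g_c=G$ and $\chi_c=\mu_c=0$, making $R=2C-3$ in all.

Put $X(t)=\sum_c\chi_c(t)$. By the Chinese remainder theorem, the periodic function $X$ takes the value $C$ exactly when the formula is satisfiable.

*The targets.* Fix a rational $q\in(0,1)$. A target of *type* $(b,g)$ has $p=q^{2g}$ and $v=q^{2b}/(1-p)$. Its $(x+1)$st unit returns $q^{2(b+gx)}$. Call $b+gx$ the *time* of that unit. An integer optimum consists of $m$ earliest units. At the multiplier $q^{2t}$, the continuous allocation to the target is

$$\Big(\frac{t-b}{g}+\sigma(p)\Big)^+,\qquad \sigma(p)=\frac{\ln\big((1-p)/|\ln p|\big)}{\ln p}=\frac12+O(1-p), \tag{15}$$

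where $x^+=\max(x,0)$.

Let $T=2G$. Target 0 has type $(T+\frac12,1)$. For each $c$ and each integer $0\le b<g_c$, include $1+\chi_c(b)-\chi_c(b-1)$ targets of type $(b,g_c)$. Choose $1-q$ to be the reciprocal of a polynomially large integer, so that $|\sigma(p)-\frac12|<1/(100n)$ for every target. The instance has polynomial size.

By telescoping, the number of units with time at most the integer $t\ge-1$ is

$$I(t)=H_0(t)+\frac R2+X(t),\qquad\text{where }H_0(t)=R\big(t+\tfrac12\big)+(t-T)^+ .$$

Let $H(t)$ be the sum of Eq. 15 over all targets. With $\sigma=\frac12$ and without taking positive parts, the targets with index $c$ contribute $t+\frac12+\mu_c$. For $t\ge0.9G$ all their allocations are positive, because $g_c\le1.728G$. Since $\sum_c\mu_c<\frac1{100}$,

$$H(t)\ge H_0(t)-\tfrac1{50}\ \text{ for all }t,\qquad H(t)\le H_0(t)+\tfrac1{50}\ \text{ for }t\ge0.9G. \tag{16}$$

Eq. 2 is equivalent to $\bar x_i-1<x_i^*\le\bar x_i+1$, and it will be checked in this form.

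*Targets other than 0.* For $m\ge1$, define the integer $t$ by $I(t-1)<m\le I(t)$, and let $H(\bar t)=m$. The slope of $H_0$ is at least $R$, and $0\le X\le R$. So Eq. 16 gives $\bar t\le t+2$ always, and $\bar t\ge t-2$ when $t\ge G$.

Suppose a target of type $(b,g_c)$ receives $x^*$ units. Then $b+g_cx^*\ge t$, so

$$\bar x\le x^*+2/g_c+\sigma(p)<x^*+1.$$

The inequality $x^*\le\bar x+1$ is trivial if $x^*\le1$. If $x^*\ge2$, then $t\ge b+g_c(x^*-1)\ge G$, so

$$\bar x\ge x^*-1-2/g_c+\sigma(p)>x^*-1.$$

These targets therefore always satisfy Eq. 2.

*Target 0.* Let $t=T+k$ with $k$ a nonnegative integer. The allocation $x_0^*$ rises from $k$ to $k+1$ as the budget rises from $I(t)$ to $I(t)+1$, and it changes at no other budgets. Since $\bar x_0$ is nondecreasing in $m$, it suffices to check $\bar x_0<k+1$ at $m=I(t)$ and $\bar x_0\ge k$ at $m=I(t)+1$.

For $m=I(t)+j$ with $j\in\{0,1\}$, Eq. 16 gives $\bar t>t$. Eqs. 15 and 16 then give

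$$\bar x_0=k+\frac{R/2+X(t)+j+\epsilon}{R+1},\qquad|\epsilon|<\tfrac14.$$

The second check always succeeds. The first succeeds exactly when $X(t)+\epsilon<R/2+1=C-\frac12$, that is, when $X(t)<C$. At the budget $I(t)$ the integer optimum is unique.

Hence the rounding property holds if and only if the formula is unsatisfiable. Q.E.D.

Whether the rounding property is decidable at all for the targeting returns is left open.

---

1. L. J. Stockmeyer and A. R. Meyer, "Word Problems Requiring Exponential Time," *Proc. 5th ACM Symposium on Theory of Computing* (1973).
2. F. Eisenbrand and T. Rothvoß, "EDF-Schedulability of Synchronous Periodic Task Systems Is coNP-Hard," *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms* (2010).
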